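\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tb}{\widetilde{\beta}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Data-driven Costs and the Sample Average]{Data-driven Transport Costs Improve on the Sample Average: A Nonparametric Stein Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanchet, Kang, Zhang and Murthy (2017) proposed learning the transportation cost of a distributionally robust optimization (DRO) problem from the training sample. We ask whether this can be guaranteed to improve on the sample average approximation (SAA) when no model for the data is available. For least squares with $d\ge3$ predictors, we construct a Mahalanobis cost on $(x,y)$ and a radius whose DRO solution lowers the expected capped excess loss of SAA by at least $c(P)/n^2$ for all large $n$. This holds under every nondegenerate distribution $P$ with twelve moments and $\E|x|^2\le d$, whether or not the linear model is correct. The order $n^{-2}$ cannot be improved locally uniformly. The statement fails for some designs when $d\le2$, and it fails for every fixed Mahalanobis cost with deterministic radii. For smooth convex losses, including the logistic loss, a data-driven penalty gains $a_n/n^2$ at every regular distribution for large $n$, where $a_n\to0$ is arbitrary. We also identify the only covariate-based scaling under which a small Mahalanobis penalty never hurts least squares to first order, at any sample size $n\ge d$.
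\end{abstract}
\maketitle

\section{Introduction}

Given a loss $l(z,\beta)$ and the empirical measure $P_n$ of $n$ independent draws from an unknown distribution $P$, optimal transport DRO chooses a decision by solving
\begin{equation}\label{DRO}
\min_{\beta\in\R^d}\ \sup_{P':\,D_c(P',P_n)\le\delta}\E_{P'}[l(z,\beta)].
\end{equation}
Here $D_c$ is the optimal transport discrepancy generated by a cost $c$. Taking $\delta=0$ gives the sample average approximation, whose solution we denote by $\beta_n$.

\citet{BKZM} argued that the data should determine $c$ as well as the center of the uncertainty set. They showed that Mahalanobis costs turn \eqref{DRO} into adaptive regularization, and they found in experiments that learned costs predict better. Their paper leaves open whether an improvement can be guaranteed. Since DRO is meant for situations in which no model is trusted, the relevant guarantee is one that needs no model: a single rule for choosing $(c,\delta)$ that beats SAA whatever $P$ is.

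Later work makes such a guarantee look unlikely. For smooth problems the expected excess loss of SAA is of order $1/n$. \citet{Lam} showed that robustification and regularization do not improve this leading term, and \citet{LamWang} give further no-free-lunch results and study what is needed for a first-order gain. The next term is of order $1/n^2$. At that order, \citet{AP} and \citet{GKL} find that robustness helps under some distributions and hurts under others. The latter authors show that either a pessimistic or an optimistic reweighting typically helps, but which of the two depends on $P$.

Our main contribution is to show that data-driven selection removes this dependence on $P$. Theorem \ref{T2} concerns least squares with $d\ge3$ predictors. It gives an explicit cost and radius that beat SAA by at least $c(P)/n^2$ for large $n$. The assumptions are twelve finite moments, the scaling $\E|x|^2\le d$, and a nondegeneracy condition that every distribution with a density satisfies. The regression function may be nonlinear, and the noise may be skewed and heteroskedastic. The bound is locally uniform in $P$, so it does not come from superefficiency. Excess losses in our asymptotic results are capped at one, because SAA can have infinite expected loss under these assumptions.

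Three further results complete the picture. Theorem \ref{T1} is exact at every sample size $n\ge d$. It says that, under eight moments, a small Lipschitz convex penalty never hurts least squares to first order if it is scaled by the squared determinant of the Gram matrix. No other scaling computed from the covariates has this property. Theorem \ref{T3} treats smooth convex losses in any dimension, and obtains a gain of $a_n/n^2$ at all regular distributions for any prescribed $a_n\to0$. Theorem \ref{T4} gives the limits for least squares: fixed costs with deterministic radii fail, no rule gains more than order $n^{-2}$ locally uniformly, and the condition $d\ge3$ cannot be dropped.

The closest earlier results belong to the theory of shrinkage. \citet{HK} proved that a small ridge penalty helps when the linear model is correct. \citet{JS}, \citet{Baranchik} and \citet{Berger} obtained domination in Gaussian models, \citet{Hudson} in certain exponential families, and \citet{ES} in non-Gaussian location models. \citet{Hansen} obtains asymptotic domination for parameters within $O(n^{-1/2})$ of the shrinkage target. \citet{Brown} related admissibility to the recurrence of a diffusion, and \citet{Levit} and \citet{GS} developed the second-order theory. We use the viewpoint of that theory, and for the estimation of a mean our construction is close in spirit to it. The new difficulty is regression without a model, where SAA is biased and its bias changes with $P$. We handle it with a determinant weight. This weight was suggested by the unbiasedness of least squares under volume sampling \citep{DWH}.

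\section{Beating the Sample Average: Intuition and Interpretations}\label{SecInt}

This section is informal; precise statements follow. Consider a perturbed decision $\beta_n+g(P_n)/n$. Let $\beta_*$ be the population minimizer and $H$ the Hessian of the population loss at $\beta_*$. For a functional $F$ of the distribution, let $V_jF$ be its derivative when $P$ is reweighted by $1+t\,\partial_{\beta_j}l(z,\beta_*)$. Lemma \ref{L1} shows that the expected gain over SAA is about $n^{-2}$ times
\begin{equation}\label{Gamma}
\sum_{j=1}^dV_jg_j-\kappa^Tg-\tfrac12g^THg,
\qquad \kappa=\E_P[\nabla^2l\,H^{-1}\nabla l].
\end{equation}
We want one functional $g$ that makes \eqref{Gamma} positive at all $P$. There are two obstacles.

The first is that $V_j$ moves all features of $P$ at once. A shrinkage rule needs an estimate of the noise level. Under skewness that estimate is correlated with the error of $\beta_n$, and the resulting term can have either sign. The remedy is to change coordinates. Suppose that $l=|z-\beta|^2/2$, and let $q(P)$ be the vector for which the tilted distribution proportional to $e^{q^Tz}P(dz)$ has mean zero. Exponential tilts compose additively, so $V_jq$ is the $j$th unit vector for \emph{every} $P$. The choice $g=(d-2)q/|q|^2$ therefore turns \eqref{Gamma} into $(d-2)^2/(2|q|^2)$, with no term involving higher moments. If $P=N(\mu,\Sigma)$, then $q=-\Sigma^{-1}\mu$ and we recover the form of the estimator in \citet{Berger}.

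The second obstacle is the term $\kappa^Tg$, which appears in regression when the linear model is wrong. For least squares, $\kappa_j=V_j\log\det H$. Multiplying $g$ by $\det H$ therefore cancels this term exactly.

Finally, a tilt with a prescribed mean need not exist. We damp the tails of $P$ and average over all target means. Damping commutes with tilting, so both cancellations survive.

\section{Background on Transport Costs and Out-of-Sample Gain}

We write $Pf=\E_P[f]$. The symbol $|\cdot|$ is the Euclidean norm, and $\|v\|_W^2=v^TWv$.

\subsection{Costs and Regularization}
For least squares, $z=(x,y)\in\R^d\times\R$ and $l=(y-x^T\beta)^2/2$. Put
\[
\sigma_n(\beta)=\big(P_n(y-x^T\beta)^2\big)^{1/2},\qquad H_n=P_nxx^T.
\]
If $c$ is a squared norm, then \eqref{DRO} has the same solutions as
\begin{equation}\label{sqrt}
\min_\beta\ \sigma_n(\beta)+\sqrt\delta\,R(\beta),
\end{equation}
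where $R(\beta)$ is the dual norm of $(-\beta,1)$; see \citet{BKM} and \citet{BKZM}. Indeed, Minkowski's inequality bounds the worst-case root mean squared error by the objective in \eqref{sqrt}. Equality is reached by moving each point in a norming direction, by an amount proportional to its residual (or by equal amounts if all residuals vanish).

We use two kinds of Mahalanobis cost, with $\Lambda\succ0$. The cost of \citet{BKZM} leaves the response fixed:
\begin{equation}\label{c1}
c(z,z')=\|x-x'\|_\Lambda^2+\infty\cdot I(y\ne y'),\qquad R(\beta)=\|\beta\|_{\Lambda^{-1}}.
\end{equation}
The second moves the whole vector, as in \citet{CP}:
\begin{equation}\label{c2}
c(z,z')=\|z-z'\|_\Lambda^2,\qquad R(\beta)=\|(-\beta,1)\|_{\Lambda^{-1}}.
\end{equation}
For the logistic loss and the unsquared version of \eqref{c1}, the objective of \eqref{DRO} is $P_nl(z,\beta)+\delta\|\beta\|_{\Lambda^{-1}}$ \citep{SMK}.

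\subsection{Regular Distributions and the Gain of a Rule}
Throughout, $l(z,\cdot)$ is convex and four times continuously differentiable. For $M\ge1$, let $\cK_M$ be the class of distributions $P$ for which there is a $\beta_*$ with $|\beta_*|\le M$ and $P\nabla l(z,\beta_*)=0$, such that
\[
H:=P\nabla^2l(z,\beta_*)\succeq I/M,\qquad \Cov_P\nabla l(z,\beta_*)\succeq I/M,\qquad P\Psi^6\le M.
\]
Here $\Psi(z)=\max_{1\le j\le4}\sup_{|\beta-\beta_*|\le1}\|\nabla^jl(z,\beta)\|$. We call $P$ \emph{regular} if it lies in some $\cK_M$. None of our rules depends on $M$.

The excess loss is $\cE_P(\beta)=P[l(z,\beta)-l(z,\beta_*)]$. The \emph{gain} of a rule $\tb_n$ is
\[
G_n(P)=\E\big[\min\{\cE_P(\beta_n),1\}-\min\{\cE_P(\tb_n),1\}\big].
\]
Ties are broken measurably, and a decision that does not exist is charged $1$. Any other positive cap gives the same results. For the rules in Theorems \ref{T2} and \ref{T3} the cap is active with probability $O(n^{-3})$, so it does not produce the gains.

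\section{Data-Driven Cost Selection for Least Squares}

\subsection{The Scale of the Cost}
Let $X$ be the $n\times d$ design matrix, $Y$ the response vector, and $A=X^TX$. Let $\omega(X)\ge0$ be a weight that is symmetric in the rows of $X$ and vanishes when $A$ is singular. For $\epsilon\ge0$ let
\begin{equation}\label{pen}
\beta(\epsilon)=\arg\min_\beta\ \tfrac12|Y-X\beta|^2+\epsilon\,\omega(X)R(\beta),
\end{equation}
with $\beta(\epsilon)=\beta_n$ if $A$ is singular. Comparing optimality conditions shows that $\beta(\epsilon)$ solves \eqref{sqrt} with $\sqrt\delta=\epsilon\omega(X)/(n\sigma_n(\beta(\epsilon)))$, or with $\delta=0$ if the denominator vanishes. In this subsection no cap is needed, and we set
\[
\mathcal G(\epsilon)=\E[\cE_P(\beta_n)-\cE_P(\beta(\epsilon))].
\]
A design is in \emph{general position} if any $d$ of its rows are linearly independent. All proofs are given in the appendix.

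\begin{theorem}[The Safe Scaling of a Penalty]\label{T1}
Let $n\ge d\ge1$.
\begin{enumerate}
\item[(a)] Let $\omega(X)=(\det A)^2$ and let $R$ be convex and Lipschitz. For every $P$ with $P|z|^8<\infty$ and $Pxx^T\succ0$, the right derivative $\mathcal G'(0)$ exists and is nonnegative. It is positive if $R$ is strictly convex and $(y-x^T\beta_*)x$ is not almost surely zero. It is also positive if $R=\|\cdot\|_{\Lambda^{-1}}$, $d\ge2$ and $P$ has a density.
\item[(b)] Let $R=\|\cdot\|_{\Lambda^{-1}}$, and suppose that $\mathcal G'(0)\ge0$ for every finitely supported $P$ with $Pxx^T\succ0$. Then $\omega(X)$ is a constant multiple of $(\det A)^2$ on designs in general position.
\end{enumerate}
\end{theorem}

Part (a) is a model-free form of the existence theorem of \citet{HK}. As in their result, the range of helpful $\epsilon$ depends on $P$. The next construction has no such parameter.

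\subsection{A Cost That Needs No Tuning}
Let $\cZ\subset\R^{d+1}$ be a known sample space, possibly all of $\R^{d+1}$. Among the monomials $x_jx_k$, choose a basis $\phi'$ for their span on $\cZ$ modulo constants. Define the feature vector
\[
\phi(z)=(x_1y,\dots,x_dy,\phi'(x))\in\R^K .
\]
Let $\cQ_M$ be the class of distributions on $\cZ$ that satisfy
\begin{equation}\label{QM}
P|x|^2\le d,\qquad P|z|^{12}\le M,\qquad \Cov_P\phi\succeq I/M .
\end{equation}
The first condition holds for standardized predictors, and any known bound on $P|x|^2$ reduces to it by rescaling. When $\cZ=\R^{d+1}$, every $P$ with a density and twelve moments satisfies the other two for some $M$. Other choices of $\cZ$ allow intercepts, categorical predictors and binary responses.

Write $Q\in\R^K$ as $Q=(q,q')$ with $q\in\R^d$. For a distribution $P'$, let $m(P',Q)$ and $S(P',Q)$ be the mean and covariance of $\phi$ under the probability measure proportional to
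\[
\exp\big(Q^T\phi(z)-|z|^4\big)\,P'(dz).
\]
With $\gamma$ the standard normal density on $\R^K$, set
\[
f(P',Q)=\gamma(m(P',Q))\,\det S(P',Q).
\]
The map $Q\mapsto m(P',Q)$ is the gradient of a convex function with Hessian $S(P',Q)$. Either $S$ is singular for all $Q$, or this map is injective. In both cases
\begin{equation}\label{mass}
\int_{\R^K}f(P',Q)\,dQ\le1 .
\end{equation}
Fix a smooth $\chi:\R^K\to[0,1]$ that equals $1$ for $|Q|\le1$ and $0$ for $|Q|\ge2$. For $n\ge16$ let $r_n=\log\log n$, and define
\begin{equation}\label{ghat}
\begin{gathered}
u_n(P')=\int_{\R^K}\frac{q}{1+|q|^2}\,\chi(Q/r_n)\,f(P',Q)\,dQ,\\
\widehat g=\frac{d-2}{2}\,\det(H_n)\,u_n(P_n),\qquad \tb_n=\beta_n+\frac{\widehat g}{n}.
\end{gathered}
\end{equation}
By a change of variables, $u_n(P_n)$ is an average over a Gaussian target mean. For each attainable target, the tilt $Q$ solves a convex program.

The learned cost is of type \eqref{c2}. With $\widehat\theta=\tb_n+H_n\widehat g$, the cost and radius are
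\begin{equation}\label{chat}
\widehat c(z,z')=|x-x'|^2+\big(y-y'-\widehat\theta^T(x-x')\big)^2,\qquad
\widehat\delta=\frac{1+|H_n\widehat g|^2}{n^2\sigma_n(\tb_n)^2}.
\end{equation}
We put $\widehat\delta=0$ if $\sigma_n(\tb_n)=0$. The pair \eqref{chat} is designed so that $\tb_n$ is the robust decision; the statistical content lies in the choice of $\widehat g$.

\begin{theorem}[A Nonparametric Stein Phenomenon]\label{T2}
Let $d\ge3$, and put $J(P)=\int(1+|q|^2)^{-1}f(P,Q)\,dQ$.
\begin{enumerate}
\item[(a)] For least squares, $\tb_n$ solves \eqref{DRO} with the cost and radius \eqref{chat}. For every $M$ there are $c_M>0$ and $n_M$ such that
\[
G_n(P)\ge c_M\,n^{-2}\qquad\text{for all }P\in\cQ_M\text{ and }n\ge n_M.
\]
Moreover, for each such $P$,
\[
\liminf_{n\to\infty}n^2G_n(P)\ge\tfrac14(d-2)^2\det(H)\,J(P)>0 .
\]
\item[(b)] Suppose instead that $l(z,\beta)=\psi(\beta)-z^T\beta$ with $z\in\R^d$ and $0\preceq\nabla^2\psi\preceq I$. Define $\tb_n$ by \eqref{ghat} with $\phi(z)=z$ and without the factor $\det(H_n)$. Then both bounds on $G_n$ hold with $\cK_M$ in place of $\cQ_M$ and without the factor $\det(H)$.
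\end{enumerate}
\end{theorem}

Part (b) includes the estimation of a mean in dimension $d\ge3$, under any distribution with six moments and a nonsingular covariance matrix.

\section{Data-Driven DRO for General Convex Losses}

For a general loss we do not know how to cancel the term $\kappa^Tg$ in \eqref{Gamma}. It can, however, be dominated, by letting the size of the penalty respond steeply to the SAA solution. Fix $\Lambda\succ0$, put $W=\Lambda^{-1}$, and define
\begin{equation}\label{gen}
\widehat w=\exp\big(k_n\|\beta_n\|_W^2-k_n^2\big),\qquad
\tb_n=\arg\min_\beta\ P_nl(z,\beta)+\frac{\widehat w}{2n}\|\beta\|_W^2 .
\end{equation}
For both models of \citet{BKZM} this is a DRO solution, as one sees from the optimality conditions. For least squares the cost is \eqref{c1} and $\sqrt\delta=\widehat w\|\tb_n\|_W/(n\sigma_n(\tb_n))$. For logistic regression the cost is the unsquared version of \eqref{c1} and $\delta=\widehat w\|\tb_n\|_W/n$.

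\begin{theorem}[Improvement for Smooth Convex Losses]\label{T3}
Let $d\ge1$, and let $k_n\to\infty$ with $k_n^2=o(\log n)$. For every $M$ there are $c_M>0$ and $n_M$ such that the rule \eqref{gen} satisfies
\[
G_n(P)\ge c_M\,e^{-k_n^2}\,n^{-2}\qquad\text{for all }P\in\cK_M\text{ and }n\ge n_M .
\]
In particular, for any positive sequence $a_n\to0$, one rule achieves $\inf_{\cK_M}G_n\ge a_n/n^2$ for every $M$ and all sufficiently large $n$.
\end{theorem}

For the logistic loss, $P$ is regular whenever $P|x|^{24}<\infty$, $Pxx^T\succ0$ and the population loss has a minimizer. The logistic model need not hold.

\section{Limits to the Improvement}

In this section the loss is least squares. For a compactly supported $P$ on $\cZ$, let $P_Q$ be the probability measure proportional to $e^{Q^T\phi}P$.

\begin{theorem}[What Cannot Be Improved]\label{T4}\
\begin{enumerate}
\item[(a)] Fix a cost of type \eqref{c1} or \eqref{c2}, and let $\cZ=\R^{d+1}$. There are a distribution $P\in\bigcup_M\cQ_M$, which follows a linear model with independent noise, and constants $c,C>0$ with the following property. For all large $n$ and every deterministic radius $\delta\ge0$, the DRO solution satisfies
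\[
G_n(P)\le Cn^{-3}-c\,n^{-1}\min\{\sqrt\delta,1\}.
\]
\item[(b)] Let $P$ be compactly supported with $\Cov_P\phi\succ0$, and let $\eta>0$. There is $C<\infty$ such that every sequence of rules, robust or not, satisfies
\[
\limsup_{n\to\infty}\ n^2\inf_{|Q|\le\eta}G_n(P_Q)\le C .
\]
\item[(c)] Let $d\le2$ and $\cZ=\{\mathbf e_1,\dots,\mathbf e_d\}\times\R$, where $\mathbf e_j$ are the unit vectors. Suppose that a sequence of rules satisfies $\liminf_nn^2\inf_{\cQ_M}G_n\ge0$ for every $M$. Then, for each $P$ as in (b), $\liminf_nn^2G_n(P_Q)=0$ for almost every $Q$.
\end{enumerate}
\end{theorem}

By (a), the cost or the radius must be taken from the data. By (b), the order in Theorem \ref{T2}(a) is optimal. By (c), Theorem \ref{T2}(a) does not extend to $d\le2$, and the vanishing factor in Theorem \ref{T3} cannot be removed in that theorem's generality.

\section{Conclusion and Discussion}

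The sign of the second-order effect of a fixed uncertainty set depends on the unknown distribution. When the uncertainty set is learned, that sign can be made positive at all regular distributions at once, for large samples. For least squares with at least three predictors, under \eqref{QM}, the gain has the best possible order.

The results have limitations. The dimension is fixed. The constants are not optimized, and $\det(H)J(P)$ can be very small. Our rules differ from the neighbor-based metric learning of \citet{BKZM}, about which we prove nothing. We also do not know whether the full order $n^{-2}$ is attainable for misspecified logistic regression, or for least squares with costs restricted to type \eqref{c1}.

\begin{thebibliography}{99}
\bibitem[Anderson and Philpott(2022)]{AP} Anderson, E. and Philpott, A. (2022). Improving sample average approximation using distributional robustness. \emph{INFORMS J. Optim.}, 4:90--124.
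\bibitem[Baranchik(1973)]{Baranchik} Baranchik, A.~J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. \emph{Ann. Statist.}, 1:312--321.
\bibitem[Berger(1976)]{Berger} Berger, J.~O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Ann. Statist.}, 4:223--226.
\bibitem[Blanchet et~al.(2019)]{BKM} Blanchet, J., Kang, Y., and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.}, 56:830--857.
\bibitem[Blanchet et~al.(2017)]{BKZM} Blanchet, J., Kang, Y., Zhang, F., and Murthy, K. (2017). Data-driven optimal transport cost selection for distributionally robust optimization. arXiv:1705.07152.
\bibitem[Brezis(1973)]{Brezis} Brezis, H. (1973). \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland.
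\bibitem[Brown(1971)]{Brown} Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903.
\bibitem[Chen and Paschalidis(2018)]{CP} Chen, R. and Paschalidis, I.~Ch. (2018). A robust learning approach for regression models based on distributionally robust optimization. \emph{J. Mach. Learn. Res.}, 19.
\bibitem[Derezi\'nski et~al.(2022)]{DWH} Derezi\'nski, M., Warmuth, M.~K., and Hsu, D. (2022). Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.}, 23.
\bibitem[Evans and Stark(1996)]{ES} Evans, S.~N. and Stark, P.~B. (1996). Shrinkage estimators, Skorokhod's problem and stochastic integration by parts. \emph{Ann. Statist.}, 24:809--815.
\bibitem[Ghosh and Sinha(1981)]{GS} Ghosh, J.~K. and Sinha, B.~K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.}, 9:1334--1338.
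\bibitem[Gill and Levit(1995)]{GL} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
\bibitem[Gotoh et~al.(2021)]{GKL} Gotoh, J., Kim, M.~J., and Lim, A.~E.~B. (2021). A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342.
\bibitem[Hansen(2016)]{Hansen} Hansen, B.~E. (2016). Efficient shrinkage in parametric models. \emph{J. Econometrics}, 190:115--132.
\bibitem[Hoerl and Kennard(1970)]{HK} Hoerl, A.~E. and Kennard, R.~W. (1970). Ridge regression: biased estimation for nonorthogonal problems. \emph{Technometrics}, 12:55--67.
\bibitem[Hudson(1978)]{Hudson} Hudson, H.~M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.}, 6:473--484.
\bibitem[James and Stein(1961)]{JS} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.}, 1:361--379.
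\bibitem[Lam(2021)]{Lam} Lam, H. (2021). On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. arXiv:2105.13419.
\bibitem[Lam and Wang(2026)]{LamWang} Lam, H. and Wang, T. (2026). Achieving first-order statistical improvements in data-driven optimization: from no-free-lunch to amplified decision perturbation. arXiv:2608.04312.
\bibitem[Levit(1985)]{Levit} Levit, B.~Ya. (1985). Second-order asymptotic optimality and positive solutions of Schr\"odinger's equation. \emph{Theory Probab. Appl.}, 30.
\bibitem[Shafieezadeh-Abadeh et~al.(2015)]{SMK} Shafieezadeh-Abadeh, S., Mohajerin Esfahani, P., and Kuhn, D. (2015). Distributionally robust logistic regression. \emph{Adv. Neural Inf. Process. Syst.}, 28.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{T1}}

\begin{proof}[Proof of part (a)]
Suppose that $A$ is invertible. The optimality condition for \eqref{pen} is
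\[
\beta(\epsilon)=\beta_n-\epsilon\omega A^{-1}s_\epsilon,\qquad s_\epsilon\in\partial R(\beta(\epsilon)).
\]
As $\epsilon\downarrow0$, $s_\epsilon$ converges to the element $s_0$ of $\partial R(\beta_n)$ of least $A^{-1}$-norm. This is the convergence of the Yosida approximation to the minimal section \citep[Proposition 2.6]{Brezis}. Since $\cE_P(\beta)=\|\beta-\beta_*\|_H^2/2$,
\[
\frac{\cE_P(\beta_n)-\cE_P(\beta(\epsilon))}{\epsilon}
=\omega\,(\beta_n-\beta_*)^THA^{-1}s_\epsilon-\frac\epsilon2\,\omega^2\|A^{-1}s_\epsilon\|_H^2 .
\]
By Cramer's rule and the Cauchy--Binet formula, $\det A$ and the entries of $(\det A)A^{-1}$ and $(\det A)\beta_n$ are polynomials of degree at most two in each observation. The vectors $s_\epsilon$ are bounded. Eight moments therefore allow dominated convergence.

Let $N=n+1$ and let $(x_N,y_N)$ be a new observation. Given the sample, $x_N(y_N-x_N^T\beta_n)$ has mean $-H(\beta_n-\beta_*)$. Hence
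\begin{equation}\label{deriv}
\mathcal G'(0)=-\E\big[\omega(X)\,(y_N-x_N^T\beta_n)\,x_N^TA^{-1}s_0\big],
\end{equation}
where the integrand is zero if $A$ is singular.

Now pool the $N$ observations. Let $\bar A$, $\bar\beta$, $e_i$ and $h_i=x_i^T\bar A^{-1}x_i$ be the pooled Gram matrix, least squares solution, residuals and leverages. We may assume that $\bar A$ is invertible. A subscript $-i$ denotes a quantity computed without observation $i$. If $h_i<1$, the rank-one update formulas give
\begin{equation}\label{loo}
\begin{gathered}
\det A_{-i}=(1-h_i)\det\bar A,\qquad A_{-i}^{-1}x_i=\frac{\bar A^{-1}x_i}{1-h_i},\\
y_i-x_i^T\beta_{-i}=\frac{e_i}{1-h_i},\qquad \beta_{-i}-\bar\beta=-\frac{e_i\bar A^{-1}x_i}{1-h_i}.
\end{gathered}
\end{equation}
If $h_i=1$, then $A_{-i}$ is singular and $e_i=0$. By exchangeability, \eqref{deriv} becomes
\[
\mathcal G'(0)=-\frac1N\,\E\Big[(\det\bar A)^2\sum_{i:h_i<1}e_i\,x_i^T\bar A^{-1}s_{-i}\Big],
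\qquad s_{-i}\in\partial R(\beta_{-i}).
\]
The normal equations say that $\sum_ie_ix_i=0$. We may therefore subtract a common $\bar s\in\partial R(\bar\beta)$ from every $s_{-i}$. Using \eqref{loo} again,
\[
\mathcal G'(0)=\frac1N\,\E\Big[(\det\bar A)^2\sum_{i:h_i<1}(1-h_i)\,(\beta_{-i}-\bar\beta)^T(s_{-i}-\bar s)\Big].
\]
Each term is nonnegative because $\partial R$ is monotone.

For strictness, note that $A$ is invertible with positive probability, since $n\ge d$ and $H\succ0$. If $(y-x^T\beta_*)x$ is not almost surely zero, the same is true with any $\beta$ in place of $\beta_*$. Hence $\beta_{-N}\ne\bar\beta$ with positive probability, which suffices for strictly convex $R$. If $P$ has a density and $d\ge2$, then $\bar\beta-\beta_{-N}$ is almost surely a nonzero multiple of $A^{-1}x_N$. The vectors $\bar\beta$ and $\beta_{-N}$ are then almost surely linearly independent, which suffices for a Mahalanobis norm.
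\end{proof}

\begin{proof}[Proof of part (b)]
For finitely supported $P$, formula \eqref{deriv} holds for any $\omega$. Replace $y$ by $y+t\,x^Tv$ with $v\neq 0$, and let $t\to\infty$. Residuals do not change, while $s_0\to\Lambda^{-1}v/\|v\|_{\Lambda^{-1}}$. Since $v$ is arbitrary, the hypothesis forces
\[
\E\big[\omega(X)(y_N-x_N^T\beta_n)A^{-1}x_N\big]=0 .
\]
Take $P=\sum_{i=1}^Np_i\delta_{(x_i,y_i)}$ with $x_1,\dots,x_N$ in general position. The left side is a homogeneous polynomial in $p$ that vanishes on the open simplex. Its coefficient of $p_1\cdots p_N$ is therefore zero. By \eqref{loo}, this means
\[
\sum_{i=1}^N\alpha_ie_ix_i=0,\qquad \alpha_i=\frac{\omega(X_{-i})}{(\det A_{-i})^2}.
\]
The responses are arbitrary, so $e$ can be any vector with $\sum_ie_ix_i=0$. On any $d+1$ indices such a relation is unique up to scale and has no zero entry. Hence all the $\alpha_i$ are equal.

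Thus $\omega/(\det A)^2$ is unchanged when one row is exchanged within a set in general position. Given two designs in general position, choose a third whose rows are in general position together with the rows of either one. Exchanging rows one at a time completes the proof.
\end{proof}

\section{Proof of Theorem \ref{T2}}

We first prove an expansion of the gain, which is also used in the later appendices. Constants may depend on $M$, $d$ and the fixed ingredients of the problem and the rule, but not on $n$ or $P$. Derivatives of $l$ without an argument are evaluated at $\beta_*$. For $P\in\cK_M$ put $\kappa=P[\nabla^2l\,H^{-1}\nabla l]$ and
\[
\xi=P_n\nabla l,\qquad \Delta=(P_n-P)\nabla^2l,\qquad
\rho=|(P_n-P)\Psi|+\sum_{j=1}^3\|(P_n-P)\nabla^jl\| .
\]
The Marcinkiewicz--Zygmund inequality gives $\|\rho\|_{L^6}=O(n^{-1/2})$. In particular $\Pr(\rho>c_0)=O(n^{-3})$ for each fixed $c_0>0$.

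\begin{lemma}\label{L1}
There is $c_0>0$ such that the following holds for all $P\in\cK_M$. On $\{\rho\le c_0\}$ the solution $\beta_n$ is unique and
\begin{equation}\label{lin}
\beta_n-\beta_*=-H^{-1}\xi+O(\rho^2).
\end{equation}
Let $\Omega\subset\{\rho\le c_0\}$ be an event with $\Pr(\Omega^c)=O(n^{-3})$. Let $s>0$ and $L\ge1$ satisfy $sL\le c_0$. Suppose that on $\Omega$
\[
\tb_n=\beta_n+s\widehat g,\qquad \widehat g=g+P_n\dot g+\zeta,\qquad |\widehat g|\le L,
\]
where $g$ is a deterministic vector, $\dot g$ is a deterministic function, and
\[
|g|\le L,\qquad P\dot g=0,\qquad \|\dot g\|_{L^6(P)}\le L,\qquad \|\zeta I_\Omega\|_{L^2}\le L(n^{-1}+s).
\]
Then
\begin{align*}
G_n(P)={}&\frac sn\big(P[\nabla l^T\dot g]-\kappa^Tg\big)-\frac{s^2}2g^THg\\
&+O\big(L^3s(n^{-1}+s)(n^{-1/2}+s)+n^{-3}\big).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L1}]
Let $\rho\le c_0$ with $c_0$ small. The empirical loss then has bounded derivatives of orders one to four near $\beta_*$. It is strongly convex on a ball of fixed radius around $\beta_*$, and its gradient at $\beta_*$ is $\xi$. By convexity it has a unique global minimizer, with $|\beta_n-\beta_*|=O(\rho)$. Expanding the equation $P_n\nabla l(z,\beta_n)=0$ gives \eqref{lin}. The same equation, expanded one order further, gives
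\[
-\nabla\cE_P(\beta_n)=(P_n-P)\nabla l(z,\beta_n)=\xi-\Delta H^{-1}\xi+O(\rho^3).
\]
On $\Omega$ the cap is inactive if $c_0$ is small enough, and Taylor's formula yields
\begin{equation}\label{taylor}
\begin{split}
\cE_P(\beta_n)-\cE_P(\tb_n)={}&s\big(\xi-\Delta H^{-1}\xi\big)^T\widehat g-\frac{s^2}2\widehat g^TH\widehat g\\
&+O\big(sL\rho^3+s^2L^2(\rho+sL)\big).
\end{split}
\end{equation}
By independence of the observations,
\[
\E\xi=0,\qquad \E[\xi^TP_n\dot g]=\frac1nP[\nabla l^T\dot g],\qquad \E[\Delta H^{-1}\xi]=\frac\kappa n .
\]
Since $\|P_n\dot g\|_{L^6}=O(Ln^{-1/2})$, H\"older's inequality shows that restricting the three corresponding terms to $\Omega$ changes them by $O(Ln^{-3/2})$. On $\Omega$, the other terms of $(\xi-\Delta H^{-1}\xi)^T\widehat g$ are $O(\rho^2|P_n\dot g|+\rho|\zeta|)$. Their expectation is $O(Ln^{-1/2}(n^{-1}+s))$. Similarly,
\[
\E[I_\Omega\,\widehat g^TH\widehat g]=g^THg+O(L^2(n^{-1/2}+s)).
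\]
The event $\Omega^c$ contributes $O(n^{-3})$ because of the cap. Taking expectations in \eqref{taylor} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We prove (a) in five steps and then indicate the changes for (b). Write $r=r_n$, $D=\det H$, $e=y-x^T\beta_*$ and $F(q)=q/(1+|q|^2)$.

\emph{Step 1: the DRO representation.} The cost \eqref{chat} has $R(\beta)=(1+|\beta-\widehat\theta|^2)^{1/2}$. If $\sigma_n(\tb_n)>0$, then
\[
\nabla\sigma_n(\tb_n)=\frac{H_n\widehat g}{n\sigma_n(\tb_n)}=-\sqrt{\widehat\delta}\,\nabla R(\tb_n),
\]
so $\tb_n$ minimizes the convex function \eqref{sqrt}. If $\sigma_n(\tb_n)=0$, it minimizes \eqref{sqrt} with $\delta=0$.

\emph{Step 2: regularity.} By the choice of $\phi$, on $\cZ$ we have
\begin{equation}\label{B}
-\nabla l(z,\beta)=xy-xx^T\beta=B(\beta)\phi(z)+b(\beta),\qquad B(\beta)=\big(I_d\ \ B'(\beta)\big),
\end{equation}
where $B'$ and $b$ are linear in $\beta$. Let $P\in\cQ_M$. For a unit vector $v$,
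\[
1/M\le P[(v^Tx)^2y^2]\le(v^THv)^{1/2}\big(P|x|^2y^4\big)^{1/2}.
\]
So $H$ is bounded below and $\beta_*$ is bounded. By \eqref{B}, $\Cov_P\nabla l\succeq BB^T/M\succeq I/M$. Also $\Psi=O(|z|^2)$. Hence $\cQ_M\subset\cK_{M'}$ for some $M'$.

\emph{Step 3: expansion of $\widehat g$.} Choose $T$, depending only on $M$, with $P(|z|\le T)\ge3/4$. Let
\[
\Omega=\{\rho\le c_0\}\cap\{P_n(|z|\le T)\ge1/2\},
\]
so that $\Pr(\Omega^c)=O(n^{-3})$. Put
\[
t_Q(z)=(1,\phi,\phi\phi^T)\,e^{Q^T\phi-|z|^4}.
\]
Then $f(P',Q)=\Phi(P't_Q)$, where $\Phi$ is smooth wherever its first argument is positive, and is homogeneous of degree zero.

Let $|Q|\le2r$. Since $|\phi|=O(|z|^2)$, we have $\sup_z|t_Q|\le e^{Cr^2}$. On $\Omega$, the first coordinate of $P't_Q$ is at least $e^{-Cr}$ for every $P'$ on the segment from $P$ to $P_n$. So $\Phi$ and its first two derivatives are at most $e^{C'r^2}=n^{o(1)}$ along that segment. Therefore, on $\Omega$,
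\[
f(P_n,Q)=f(P,Q)+P_n\dot f_Q+O\big(n^{o(1)}|(P_n-P)t_Q|^2\big),
\]
where $\dot f_Q=\nabla\Phi(Pt_Q)\cdot t_Q$. Homogeneity gives $P\dot f_Q=0$. In addition,
\[
\det H_n=D+P_n\dot D+O(\rho^2),\qquad \dot D=D\,(x^TH^{-1}x-d).
\]
We integrate the first expansion over $|Q|\le2r$, a set of volume $n^{o(1)}$, and multiply by the second. This shows that Lemma \ref{L1} applies with $s=1/n$, $L=n^{o(1)}$ and
\[
g=\frac{d-2}2Du,\qquad \dot g=\frac{d-2}2\big(\dot Du+D\dot u\big),
\]
where $u=u_n(P)$ and $\dot u=\int F(q)\chi(Q/r)\dot f_Q\,dQ$.

\emph{Step 4: two cancellations.} Since $\nabla l=-ex$ and $\nabla^2l=xx^T$,
\[
P[\dot D\,\nabla l]=-D\,P[e\,x\,(x^TH^{-1}x)]=D\kappa .
\]
Consequently,
\begin{equation}\label{cancel}
P[\nabla l^T\dot g]-\kappa^Tg=\frac{d-2}2\,D\,P[\nabla l^T\dot u].
\end{equation}
Next, differentiating $t_Q$ in $Q$ multiplies it by $\phi$, so $P[\phi\,\dot f_Q]=\nabla_Qf(P,Q)$. By \eqref{B} and $P\dot f_Q=0$,
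\[
P[\nabla l\,\dot f_Q]=-B(\beta_*)\nabla_Qf(P,Q).
\]
We now integrate by parts in $Q$. The field $F$ depends only on $q$, and the first block of $B$ is the identity. Hence
\[
P[\nabla l^T\dot u]=\int\Big(\chi(Q/r)\dv F(q)+\frac1rF(q)^TB(\beta_*)(\nabla\chi)(Q/r)\Big)f(P,Q)\,dQ .
\]
By \eqref{mass}, the second term contributes $O(1/r)$.

\emph{Step 5: positivity.} Let $J_r=\int(1+|q|^2)^{-1}\chi(Q/r)f(P,Q)\,dQ$. We have
\[
\dv F=\frac{d+(d-2)|q|^2}{(1+|q|^2)^2}\ge\frac{d-2}{1+|q|^2},\qquad |F|^2\le\frac1{1+|q|^2}.
\]
Thus $P[\nabla l^T\dot u]\ge(d-2)J_r-O(1/r)$. The Cauchy--Schwarz inequality and \eqref{mass} give $|u|^2\le J_r$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$. From $\tr H\le d$ and $\lambda\le e^{\lambda-1}$ we obtain
\[
D\lambda_1\le\lambda_1^2e^{1-\lambda_1}\le4/e<2 .
\]
Combining these bounds with \eqref{cancel} and Lemma \ref{L1}, uniformly on $\cQ_M$,
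\[
n^2G_n(P)\ge(d-2)^2DJ_r\Big(\frac12-\frac{D\lambda_1}8\Big)-o(1)\ge\frac{(d-2)^2}4DJ_r-o(1).
\]
Dominated convergence gives $J_r\to J(P)$, which proves the bound on the limit inferior.

It remains to bound $J_r$ below uniformly on $\cQ_M$. For a unit vector $v$ and independent $z,z'\sim P$,
\[
\E\big[(v^T\phi(z)-v^T\phi(z'))^2\big]\ge2/M .
\]
By the moment bound, the event $\{|z|,|z'|\le T'\}$ contributes at least $1/M$ if $T'=T'(M)$ is large. For $|Q|\le1$, the damped and tilted measure has a density with respect to $P$ that is bounded below on $\{|z|\le T'\}$. Hence $S(P,Q)\succeq cI$. Also $|m(P,Q)|\le C$. So $f(P,Q)$ is bounded below for $|Q|\le1$, and $J_r\ge c'>0$. Since $D$ is bounded below, (a) follows.

\emph{Part (b).} Here \eqref{B} holds with $\phi=z$, $B=I_d$ and $b=-\nabla\psi$. The Hessian of $l$ is not random, so $\kappa=0$. On $\cK_M$ the sixth moment of $z$ is bounded and $\Cov_Pz\succeq I/M$. Steps 3--5 apply with $D=1$, $\dot D=0$ and $\lambda_1\le1$.
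\end{proof}

\section{Proof of Theorem \ref{T3}}

\begin{proof}
Write $k=k_n$ and $w(\beta)=\exp(k\|\beta\|_W^2-k^2)$. On $\{|\beta|\le M+1\}$, the function $w$ and its first two derivatives tend to zero uniformly. Let $\Omega=\{\rho\le c_0\}$. On $\Omega$, local strong convexity gives $|\tb_n-\beta_n|=O(1/n)$. The optimality condition for \eqref{gen} then gives
\[
\widehat g:=n(\tb_n-\beta_n)=-w(\beta_n)\big(P_n\nabla^2l(z,\beta_n)\big)^{-1}W\beta_n+O(1/n).
\]
Put $\dot\beta=-H^{-1}\nabla l$ and $\dot H=\nabla^2l-H+(P\nabla^3l)[\dot\beta]$. By \eqref{lin},
\[
\beta_n=\beta_*+P_n\dot\beta+O(\rho^2),\qquad P_n\nabla^2l(z,\beta_n)=H+P_n\dot H+O(\rho^2).
\]
Let $w=w(\beta_*)$ and $v=W\beta_*$. Lemma \ref{L1} applies with $s=1/n$, $L=O(1)$, $g=-wH^{-1}v$ and
\[
\dot g=-wH^{-1}\big(W\dot\beta+2k\,vv^T\dot\beta-\dot HH^{-1}v\big).
\]
The matrix $\Sigma=P\dot\beta\dot\beta^T$ is bounded below on $\cK_M$. Therefore
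\[
P[\nabla l^T\dot g]-\kappa^Tg=w\big(\tr(W\Sigma)+2k\,v^T\Sigma v+O(|v|)\big)\ge w\big(\tr(W\Sigma)-O(1/k)\big),
\]
where the inequality follows by completing the square in $|v|$. Moreover $g^THg=O(w^2)=o(w)$, and $w\ge e^{-k^2}$. For large $n$, Lemma \ref{L1} now gives
\[
n^2G_n(P)\ge c\,e^{-k^2}-O(n^{-1/2})
\]
uniformly on $\cK_M$. The last term is negligible because $k^2=o(\log n)$.

For the final assertion, choose $k_n$ for large $n$ so that $e^{-k_n^2}=\max\{\sqrt{a_n},1/\log n\}$.
\end{proof}

\section{Proof of Theorem \ref{T4}}

Parts (b) and (c) rest on the following bound. Its proof uses the integration by parts behind the van Trees inequality \citep{GL}.

\begin{lemma}\label{L2}
Let $P$ be compactly supported with $\Cov_P\phi\succ0$. Let $\beta_Q$ and $H_Q$ be the minimizer and the Hessian under $P_Q$, and let $B$ be as in \eqref{B}. For every smooth compactly supported $h:\R^K\to\R$ and every sequence of rules,
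\[
\limsup_{n\to\infty}\ n^2\int G_n(P_Q)\,h(Q)^2\,dQ\le2\int\|B(\beta_Q)\nabla h(Q)\|_{H_Q^{-1}}^2\,dQ .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L2}]
We first remove the cap. Write $\cE_Q=\cE_{P_Q}$. On the support of $h$ there are constants $c_1,c_2>0$ with
\[
c_1|\beta-\beta_Q|^2\le\cE_Q(\beta)\le c_2|\beta-\beta_Q|^2 .
\]
Choose $r_0>0$ with $4c_2r_0^2\le1$. Then choose $0<r_1\le r_0/2$ with $c_2r_1^2\le c_1r_0^2/4$. Let $E=\{H_n\succeq c_1I\}$, an event on which $\beta_n$ is bounded, and define the statistic
\[
U=(\tb_n-\beta_n)\,I(|\tb_n-\beta_n|\le r_0)\,I_E .
\]
By Hoeffding's inequality, both $E$ and $|\beta_n-\beta_Q|\le r_1$ hold with probability $1-O(e^{-cn})$, uniformly in $Q$. Suppose that they do. If $|\tb_n-\beta_n|>r_0$, then $\cE_Q(\tb_n)\ge\cE_Q(\beta_n)$. Otherwise the cap is inactive. Hence
\[
G_n(P_Q)\le\E_Q\big[\cE_Q(\beta_n)-\cE_Q(\beta_n+U)\big]+O(e^{-cn}).
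\]
By \eqref{B} and $P_n\nabla l(z,\beta_n)=0$, the expression in brackets equals
\[
U^TB(\beta_n)(P_Q-P_n)\phi-\tfrac12U^TH_QU .
\]
The likelihood $\ell_Q$ of the sample satisfies $\nabla_Q\ell_Q=n\ell_Q\,(P_n-P_Q)\phi$. For a fixed sample, integration by parts gives
\[
\int(P_Q-P_n)\phi\ \ell_Q\,h^2\,dQ=\frac2n\int h\,\nabla h\ \ell_Q\,dQ .
\]
Neither $U$ nor $\beta_n$ depends on $Q$. So, up to $O(e^{-cn})$,
\begin{align*}
\int G_n(P_Q)h^2\,dQ&\le\int\E_Q\Big[\frac2n\,hU^TB(\beta_n)\nabla h-\frac12h^2U^TH_QU\Big]dQ\\
&\le\frac2{n^2}\int\E_Q\Big[I_E\,\|B(\beta_n)\nabla h\|^2_{H_Q^{-1}}\Big]dQ .
\end{align*}
The second line maximizes the integrand over the vector $hU$. Bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Part (a).} Let $W$ be the leading $d\times d$ block of $\Lambda^{-1}$. Let $x$ be bounded, with a density, mean $\mu\ne0$ and $P|x|^2\le d$. Let $e$ be bounded and independent of $x$, with a density, mean zero, variance one and $Pe^3<0$. Set $y=x^T\beta_*+e$, where $\beta_*=tW^{-1}\mu$. For both kinds of cost, as $t\to\infty$,
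\[
v:=\nabla R(\beta_*)\to\mu/\|\mu\|_{W^{-1}},\qquad \nabla^2R(\beta_*)=O(1/t).
\]
We fix a large $t$ below.

Let $s=\sqrt\delta$. Let $\Omega$ be the event that $\rho$ and $|P_ne^2-1|$ are below a small constant, so that $\Pr(\Omega^c)=O(n^{-3})$. On $\Omega$ we have $\sigma_n\ge1/2$ everywhere, and the DRO solution satisfies
\begin{equation}\label{kkt}
H_n(\tb_n-\beta_n)\in-s\,\sigma_n(\tb_n)\,\partial R(\tb_n).
\end{equation}
For small $s$, comparing objective values with $\beta_n$ shows that $\sigma_n(\tb_n)=O(1)$. Hence $|\tb_n-\beta_n|=O(s)$, and $\sigma_n(\tb_n)=(P_ne^2)^{1/2}+O(\rho^2+s)$. Lemma \ref{L1} therefore applies with $L=O(1)$, $g=-H^{-1}v$ and
\[
\dot g=-H^{-1}\Big(\frac{e^2-1}2\,v+\nabla^2R(\beta_*)H^{-1}xe-(xx^T-H)H^{-1}v\Big).
\]
Since $e$ is centered and independent of $x$, we have $\kappa=0$ and
\[
P[\nabla l^T\dot g]=\frac{Pe^3}2\,\mu^TH^{-1}v+\tr\big(\nabla^2R(\beta_*)H^{-1}\big).
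\]
Fix $t$ so large that this number is negative. Both leading terms in Lemma \ref{L1} are then negative. If $s\le s_0$ for a small enough $s_0$, and $n$ is large, they absorb the first error term. This gives $G_n\le Cn^{-3}-cs/n$.

Now let $s>s_0$. Because $\nabla R(\beta_*)\ne0$, relation \eqref{kkt} keeps $\tb_n$ a fixed distance from $\beta_*$ with probability tending to one, uniformly in $s$. The capped excess loss of $\beta_n$ tends to zero. So $G_n\le-c$ for large $n$.

\emph{Part (b).} Apply Lemma \ref{L2} to a function $h$ supported in $\{|Q|\le\eta\}$ with $\int h^2=1$.

\emph{Part (c).} As $Q$ ranges over a compact set, $P_Q$ stays in a single class $\cQ_M$. So $n^2G_n(P_Q)$ is eventually bounded below on that set, and $\Gamma(Q):=\liminf_nn^2G_n(P_Q)$ is nonnegative. Fatou's lemma and Lemma \ref{L2} give
\begin{equation}\label{hardy}
\int\Gamma h^2\,dQ\le2\int\|B(\beta_Q)\nabla h\|^2_{H_Q^{-1}}\,dQ .
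\end{equation}
In dimensions one and two there are smooth compactly supported functions $h_1$ that equal one on any given ball and have $\int|\nabla h_1|^2$ arbitrarily small. One may use linear cutoffs in dimension one and logarithmic cutoffs in dimension two.

If $d=1$, then $\phi=y$ and $B=H_Q=1$. So \eqref{hardy} forces $\Gamma=0$ almost everywhere.

If $d=2$, take $\phi=(x_1y,x_2y,x_1^2)$. The rows of $B(\beta)$ are $(1,0,-\beta_1)$ and $(0,1,\beta_2)$. Define
\[
\tau(Q)=\log\frac{P_Q(x=\mathbf e_1)}{P_Q(x=\mathbf e_2)}
=q'+\log P[x_1e^{q_1y}]-\log P[x_2e^{q_2y}].
\]
Its gradient is $(\beta_{Q,1},-\beta_{Q,2},1)$. Hence $B(\beta_Q)\nabla\tau=0$ and $dQ=dq\,d\tau$. Moreover, $H_Q$ is a function of $\tau$ alone.

Take $h=h_1(q)h_2(\tau)$, where $h_2$ is smooth, compactly supported and equal to one on a given interval. The right side of \eqref{hardy} is at most $C(h_2)\int|\nabla h_1|^2dq$, which can be made arbitrarily small. Therefore $\Gamma=0$ almost everywhere.
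\end{proof}

\end{document}
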